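\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,mathrsfs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\G}{\mathscr{G}}

\begin{document}

\title{A short solution of a linear quadratic non-zero sum game of backward
stochastic differential equation with asymmetric Brownian information}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the scalar linear quadratic backward game of Wang, Xiao and
Xiong. The coefficients and the ratios $b_i/m_i$ of control coefficients to
control weights are deterministic and bounded. Each player observes some
components of a Brownian motion, and the generator involves only those
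martingale integrands whose components both players observe. One orthogonal
decomposition and one change of variables prove that the Nash equilibrium point
exists and is unique, and give its feedback form. This covers the three
information structures of the original paper at once, without its assumption
$b_1^2/m_1=b_2^2/m_2$. The feedback formulas printed in the arXiv version of
that paper omit a random term. We supply the term and show by an example that it
cannot be dropped.
\end{abstract}

\noindent{\bf Key words:} Asymmetric information; backward stochastic
differential equation; Nash equilibrium point; orthogonal decomposition; Riccati
equation

\section{Introduction}

Non-zero sum games of backward stochastic differential equations (BSDEs, for
short) were studied in \cite{YJ,WY10} under complete information and in
\cite{WY12} under partial information. Wang, Xiao and Xiong \cite{WXX} then
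considered a linear quadratic (LQ, for short) game whose two players observe
different things. Their main result, Theorems 3.1--3.3, states for three
information structures that the Nash equilibrium point exists, is unique, and is
a feedback of the filtered state. The structures are handled in turn. The proofs
use the maximum principle of \cite{WY12}, filtering equations, repeated
applications of a solvability theorem for coupled forward-backward stochastic
differential equations (FBSDEs, for short) from \cite{YJ}, and a separate
matching of coefficients in each case.

We replace all this by two steps. First, the conditional expectations of the two
players commute with each other and with the dynamics. The equilibrium system
therefore splits into four systems of a single type, none of which contains a
filter. Second, an invertible linear substitution turns a system of this type
into a linear BSDE followed by a linear stochastic differential equation (SDE,
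for short). Existence, uniqueness and the feedback form are read off together,
and no theory of coupled FBSDEs is needed. As in \cite{WXX}, the coefficients
are deterministic and the generator does not involve the integrand of a noise
hidden from either player. We also take $b_i/m_i$ bounded, which is tacit in
\cite{WXX} (see Remark \ref{Rbd}). The condition $b_1^2/m_1=b_2^2/m_2$ of
\cite{WXX} is not used.

One part of the original statement has to be corrected. \emph{The feedback
formulas of \cite[Theorems 3.1--3.3]{WXX} are false for general terminal
values}, as Section \ref{Sex} shows. They come from an ansatz that forces $z_1=0$
and prescribes $z_2$ \cite[(21)]{WXX}, whereas these integrands are dictated by
the terminal value. We prove the existence and uniqueness assertions in full,
and we prove the feedback formulas, with the same gains, after adding one
explicit term. The printed formulas are recovered exactly when this term
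vanishes. All references to \cite{WXX} are to its arXiv version.

Both tools have precedents. Two Riccati equations, together with an auxiliary
BSDE and an auxiliary SDE, were used by Lim and Zhou \cite{LZ} for backward LQ
control, and our substitution is a two-player form of theirs. See \cite{ZS} for
its use in Stackelberg games, and \cite{WWY,LYY} for backward LQ control with
one partially informed controller. Splitting the noise according to who observes
it is a known device of decentralized control \cite{LL}, and is akin to the
separation of mean and fluctuation in mean-field control \cite{Yong}. A related
backward game with overlapping information is studied in \cite{Wu}; we have not
compared our formulas with that paper. Our contribution is the combination of
the two tools into a short proof for this game, and the correction.

Section \ref{Sform} states the game and derives its equilibrium system. Section
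\ref{Ssol} solves the system, specializes the result to the three structures,
and gives the example. Section \ref{Scon} concludes.

\section{Problem formulation and equilibrium points}\label{Sform}

Fix $T>0$. Let $w=(w_1,w_2)$ be a standard Brownian motion with augmented
filtration $(\F_t)$, and let $\F_t^{w_j}$ be the augmented filtration of $w_j$.
Put $\hat X(t)=\E(X(t)|\F_t^{w_1})$ and $\tilde X(t)=\E(X(t)|\F_t^{w_2})$. A dot
between two vectors is the inner product of $\mathbb R^2$, and a symbol such as
$f$, $z$, $x$, $l$, $r$ without a subscript denotes the pair of its components.
Integrands are progressively measurable and square-integrable on
$[0,T]\times\Omega$. Solution processes $X$ are continuous and adapted, with
$\E\sup_t|X(t)|^2<\infty$.

Apart from basic It\^o calculus, we use one standard fact. In these classes, a
linear SDE, or a linear BSDE \cite{PP}, with bounded coefficients,
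square-integrable inhomogeneous terms and a square-integrable initial
(respectively terminal) value has exactly one solution.

\subsection{Problem formulation}

The state equation and the costs are
\begin{equation}\label{state}
-dy=(ay+b_1v_1+b_2v_2+f\cdot z+c)\,dt-z\cdot dw,\qquad y(T)=\xi,
\end{equation}
\[
\mathcal J_i(v_1,v_2)=\frac12\E\left\{\int_0^T\big[l_i(y-k_i)^2+m_i(v_i-n_i)^2\big]dt
+r_i\big(y(0)-h_i\big)^2\right\}\quad(i=1,2).
\]
Here $\xi\in L^2(\F_T)$, $r_i\ge0$ and $h_i\in\mathbb R$. The functions
$a,b_i,c,f_i,k_i,l_i,m_i,n_i$ and $m_i^{-1}b_i$ are deterministic, measurable
and bounded, with $l_i,m_i>0$. We abbreviate
\[
\kappa_i=b_i^2m_i^{-1},\qquad g=b_1n_1+b_2n_2+c,\qquad \lambda=2a+|f|^2.
\]
Player $i$ chooses $v_i$ in the space $\mathscr U_i$ of square-integrable
$\G^i_t$-progressive processes. A pair $(u_1,u_2)\in\mathscr U_1\times\mathscr
U_2$ is a \emph{Nash equilibrium point} if $u_1$ minimizes $\mathcal
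J_1(\cdot,u_2)$ and $u_2$ minimizes $\mathcal J_2(u_1,\cdot)$. Following
\cite{WXX}, we call the search for such a pair \textbf{Problem (AI)}. Our
assumption on the information is as follows.

\medskip\noindent\textbf{(A).} Each $\G^i_t$ is the augmented filtration of a
subset of $\{w_1,w_2\}$, and $f_j=0$ unless both players observe $w_j$.

\medskip
The three cases of \cite{WXX} satisfy (A). They are
\begin{itemize}
\item[(i)] $\G^1_t=\G^2_t=\F^{w_2}_t$, with $f_1=0$;
\item[(ii)] $\G^1_t=\F_t$ and $\G^2_t=\F^{w_2}_t$, with $f_1=0$;
\item[(iii)] $\G^1_t=\F^{w_1}_t$ and $\G^2_t=\F^{w_2}_t$, with $f_1=f_2=0$.
\end{itemize}

Let $P_i=\E(\,\cdot\,|\G^i_T)$, acting on processes at each time and in each
component. Let $D_i$ be the diagonal matrix whose $j$th entry is $1$ if player
$i$ observes $w_j$, and $0$ otherwise. Thus (A) gives $D_1f=D_2f=f$.

\begin{lemma}\label{Lproj}
Under (A), $P_1P_2=P_2P_1$, and $P_iX=\E(X|\G^i_t)$ for $X\in L^2(\F_t)$. For
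every integrand $\zeta$,
\[
P_i\int_0^t\zeta\cdot dw=\int_0^t(D_iP_i\zeta)\cdot dw.
\]
\end{lemma}

\emph{Proof.} Products $X=X_1X_2$ with $X_j\in L^2(\F_t^{w_j})$ span a dense
subspace of $L^2(\F_t)$. By independence, $P_i$ keeps each observed factor and
replaces each unobserved one by its mean. This proves the first two claims.
Applied to the product $X(w_j(t')-w_j(t))$ with $t'>t$, the same rule proves the
third claim for elementary integrands. The It\^o isometry extends it to all
$\zeta$. \hfill$\Box$

\subsection{Nash equilibrium point}

The next criterion is the usual first-order condition
(cf.\ \cite{WY12} and \cite[Proposition 2.1]{WXX}). We include its proof.

\begin{proposition}\label{Pfoc}
Under (A), $(u_1,u_2)$ is a Nash equilibrium point if and only if
\begin{equation}\label{foc}
u_i=m_i^{-1}b_iP_ix_i+n_i\qquad(i=1,2)
\end{equation}
for a solution $(y,z,x)$ of
\begin{equation}\label{F}
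\left\{\begin{aligned}
-dy&=(ay+\kappa_1P_1x_1+\kappa_2P_2x_2+f\cdot z+g)\,dt-z\cdot dw,&y(T)&=\xi,\\
dx_i&=(ax_i-l_iy+l_ik_i)\,dt+x_if\cdot dw,&x_i(0)&=-r_i(y(0)-h_i).
\end{aligned}\right.
\end{equation}
In that case $(y,z)$ is the state of $(u_1,u_2)$.
\end{proposition}

\emph{Proof.} Take an admissible pair with state $(y,z)$, and define $x_i$ by
the second line of \eqref{F}. Adding $v\in\mathscr U_i$ to $u_i$ adds to the
state the solution of $-dY=(aY+f\cdot Z+b_iv)\,dt-Z\cdot dw$, $Y(T)=0$. It\^o's
formula for $x_iY$ gives
\[
r_i(y(0)-h_i)Y(0)+\E\int_0^Tl_i(y-k_i)Y\,dt=-\E\int_0^Tb_ix_iv\,dt.
\]
Since $P_iv=v$, the cost $\mathcal J_i$ changes by
\[
\E\int_0^T\big[m_i(u_i-n_i)-b_iP_ix_i\big]v\,dt
+\frac12\E\left\{\int_0^T(l_iY^2+m_iv^2)\,dt+r_iY(0)^2\right\}.
\]
The first term is linear in $v$, and the second is quadratic and nonnegative. So
$u_i$ is a best response exactly when the square bracket, which belongs to
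$\mathscr U_i$, is zero. This is \eqref{foc}, and it turns \eqref{state} into
the first line of \eqref{F}. Conversely, for any solution of \eqref{F}, the
controls \eqref{foc} are admissible and have state $(y,z)$. \hfill$\Box$

\begin{remark}\label{Rbd}
\rm Positivity of $m_i$ alone does not ensure existence. Take $a=n_i=0$, $f=0$,
$b_i=r_i=1$, $h_1\ne h_2$, and $m_i(t)=t$ for $t>0$. The proof above still shows
that an equilibrium satisfies $tu_i=P_ix_i$. The right side is continuous, so
square-integrability of $u_i$ forces $x_i(0)=0$. This gives $y(0)=h_1=h_2$, a
contradiction.
\end{remark}

\section{Solution of the three cases}\label{Ssol}

\subsection{Four systems without filters}

By Lemma \ref{Lproj}, the operators
\[
\Pi^I=\prod_{i\in I}P_i\prod_{i\notin I}(1-P_i),\qquad I\subseteq\{1,2\},
\]
are mutually orthogonal projections with sum $1$, and
\begin{equation}\label{PPi}
P_i\Pi^I=\Pi^IP_i=\mathbf 1_{\{i\in I\}}\Pi^I.
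\end{equation}
Put $\kappa_i^I=\mathbf 1_{\{i\in I\}}\kappa_i$ and $\epsilon^I=\Pi^I1$. Thus
$\epsilon^I$ is $1$ for $I=\{1,2\}$ and $0$ otherwise. For each $I$ consider
\begin{equation}\label{FI}
\left\{\begin{aligned}
-dy&=(ay+\kappa^I\cdot x+f\cdot z+\epsilon^Ig)\,dt-z\cdot dw,&y(T)&=\Pi^I\xi,\\
dx_i&=(ax_i-l_iy+\epsilon^Il_ik_i)\,dt+x_if\cdot dw,&x_i(0)&=-r_i(y(0)-\epsilon^Ih_i).
\end{aligned}\right.
\end{equation}
This is the equilibrium system of a game with complete information in which only
the players in $I$ act. Its Riccati equations, for $\mathbb R^2$-valued
$\alpha=\alpha^I$ and $\sigma=\sigma^I$, are
\begin{align}
\dot\alpha&=(\lambda+\kappa^I\cdot\alpha)\alpha-l,&\alpha(0)&=-r,\label{Ra}\\
-\dot\sigma&=(\lambda-l\cdot\sigma)\sigma+\kappa^I,&\sigma(T)&=0.\label{Rs}
\end{align}

\begin{lemma}\label{Lric}
Equations \eqref{Ra} and \eqref{Rs} have unique solutions on $[0,T]$, and
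$\alpha_i\le0\le\sigma_i$.
\end{lemma}

\emph{Proof.} For $p=-\alpha$, and for $p=\sigma$ with time reversed, the
equation has the form $\dot p_i=(\lambda-\mu\cdot p)p_i+\nu_i$, where
$\mu_i,\nu_i,p_i(0)\ge0$. It has a unique maximal solution. Read as a linear
equation for $p_i$, it shows that $p_i\ge0$. Hence $\dot
p_i\le|\lambda|p_i+\nu_i$, and Gronwall's inequality excludes blow-up.
\hfill$\Box$

\medskip
Let $(\varphi,\eta)=(\varphi^I,\eta^I)$ solve the linear BSDE
\begin{equation}\label{phi}
-d\varphi=\Big[(a-l\cdot\sigma)\varphi+f\cdot\eta
+\epsilon^I\Big(g+\sum_j\sigma_jl_jk_j\Big)\Big]dt-\eta\cdot dw,
\qquad\varphi(T)=\Pi^I\xi.
\end{equation}
Then let $\rho=\rho^I$ solve the linear SDE
\begin{equation}\label{rho}
\begin{aligned}
d\rho_i={}&\big[(a+|f|^2)\rho_i+\alpha_i\,\kappa^I\cdot\rho
+\epsilon^I(\alpha_ig+l_ik_i)\big]dt\\
&+\big[\rho_if-\alpha_i(\eta-\varphi f)\big]\cdot(dw-f\,dt),
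\qquad\rho_i(0)=\epsilon^Ir_ih_i.
\end{aligned}
\end{equation}
Both equations are uniquely solvable, and neither involves a control.

\begin{lemma}\label{Ldec}
System \eqref{FI} has exactly one solution $(y^I,z^I,x^I)$, namely
\begin{equation}\label{inv}
y=\frac{\varphi+\sigma\cdot\rho}{1-\sigma\cdot\alpha},\qquad
x=\alpha y+\rho,\qquad z=\eta+(y-\varphi)f.
\end{equation}
\end{lemma}

\emph{Proof.} Make the substitution
\[
\varphi=y-\sigma\cdot x,\qquad\rho=x-\alpha y,\qquad\eta=z-(\sigma\cdot x)f.
\]
Since $1-\sigma\cdot\alpha\ge1$, it is invertible, with inverse \eqref{inv}. It
preserves the solution classes, and it carries the boundary conditions of
\eqref{FI} to those of \eqref{phi} and \eqref{rho}. If \eqref{FI} holds, the
product rule gives
\begin{align*}
-d\varphi&=\Big[(a-l\cdot\sigma)y+f\cdot z+(\dot\sigma+a\sigma+\kappa^I)\cdot x
+\epsilon^I\Big(g+\sum_j\sigma_jl_jk_j\Big)\Big]dt-\eta\cdot dw,\\
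d\rho_i&=\big[ax_i+\alpha_i\,\kappa^I\cdot x+(a\alpha_i-l_i-\dot\alpha_i)y
+\alpha_if\cdot z+\epsilon^I(\alpha_ig+l_ik_i)\big]dt+(x_if-\alpha_iz)\cdot dw.
\end{align*}
By \eqref{Rs} and \eqref{Ra},
\[
\dot\sigma+a\sigma+\kappa^I=-(a+|f|^2-l\cdot\sigma)\sigma,\qquad
a\alpha_i-l_i-\dot\alpha_i=-(a+|f|^2+\kappa^I\cdot\alpha)\alpha_i.
\]
Inserting these, and using $z-yf=\eta-\varphi f$, we obtain \eqref{phi} and
\eqref{rho}.

The calculation is reversible. Indeed, if $dy$ and $dx$ exceed the values
prescribed in \eqref{FI} by $de_0$ and $de$, it shows that $d\varphi$ and
$d\rho$ exceed theirs by $de_0-\sigma\cdot de$ and $de-\alpha\,de_0$. These
vanish only if $de_0=0$ and $de=0$, again because $1-\sigma\cdot\alpha\ge1$. So
\eqref{FI} is equivalent to \eqref{phi}--\eqref{rho}. \hfill$\Box$

\begin{theorem}\label{Tmain}
Under (A) and the standing conditions of Section 2.1, Problem (AI) has exactly
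one Nash equilibrium point. It is
\begin{equation}\label{main}
u_i=m_i^{-1}b_i\sum_{I\ni i}\big(\alpha_i^I\,\Pi^Iy+\rho_i^I\big)+n_i
\qquad(i=1,2),
\end{equation}
where the equilibrium state is $y=\sum_Iy^I$, and $\Pi^Iy=y^I$ is given by
\eqref{inv}.
\end{theorem}

\emph{Proof.} Define $\Lambda^I$ on integrands by the formula for $\Pi^I$, with
$D_iP_i$ in place of $P_i$. Then $\sum_I\Lambda^I=1$, and
\begin{equation}\label{comm}
\Pi^I\int_0^t\zeta\cdot dw=\int_0^t\Lambda^I\zeta\cdot dw,\qquad
\Pi^I(f\cdot\zeta)=f\cdot\Lambda^I\zeta,\qquad
\Lambda^I(Xf)=(\Pi^IX)f.
\end{equation}
Indeed, these identities hold for the pair $(P_i,D_iP_i)$ by Lemma \ref{Lproj}
and $D_if=f$, and they pass to products and linear combinations. Also, $\Pi^I$
commutes with time integrals and with deterministic factors. For
$\Theta=(y,z,x)$ write $\Pi^I\Theta=(\Pi^Iy,\Lambda^Iz,\Pi^Ix)$, and let
$\Theta^I$ be the solution in Lemma \ref{Ldec}.

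\textbf{\emph{Step 1:}} Uniqueness. Let $\Theta$ solve \eqref{F}. Apply $\Pi^I$
to the integral form of \eqref{F}. By \eqref{PPi} and \eqref{comm},
$\Pi^I\Theta$ solves \eqref{FI}. Hence $\Pi^I\Theta=\Theta^I$ and
$\Theta=\sum_I\Theta^I$.

\textbf{\emph{Step 2:}} Existence. The data $\Pi^I\xi$ and $\epsilon^I$ of
\eqref{FI} are fixed by $\Pi^I$. So $\Pi^I\Theta^I$ also solves \eqref{FI}, and
therefore equals $\Theta^I$. For $x=\sum_Ix^I$, \eqref{PPi} now gives
\[
P_ix_i=\sum_{I\ni i}x_i^I,\qquad\text{and hence}\qquad
\kappa_1P_1x_1+\kappa_2P_2x_2=\sum_I\kappa^I\cdot x^I.
\]
Adding the four systems \eqref{FI}, we see that $\sum_I\Theta^I$ solves
\eqref{F}.

Proposition \ref{Pfoc} and $x_i^I=\alpha_i^Iy^I+\rho_i^I$ complete the proof.
\hfill$\Box$

\subsection{The feedback formulas in cases (i)--(iii)}

From now on $\alpha_i$ means $\alpha_i^{\{1,2\}}$. Let $\beta$ solve the linear
ordinary differential equation
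\begin{equation}\label{beta}
\dot\beta_i=(a+|f|^2)\beta_i+\alpha_i\,\kappa\cdot\beta+\alpha_ig+l_ik_i,
\qquad\beta_i(0)=r_ih_i,
\end{equation}
and set
\[
(\gamma_1,\gamma_2,\gamma_3)=\big(\alpha_1^{\{1\}},\ \alpha_1-\alpha_1^{\{1\}},\ \beta_1\big),
\qquad
(\tau_1,\tau_2,\tau_3)=\big(\alpha_2^{\{2\}},\ \alpha_2-\alpha_2^{\{2\}},\ \beta_2\big).
\]
When $\kappa_1=\kappa_2$, these are the functions with the same names in
\cite{WXX}. Indeed, \eqref{Ra} for $I=\{1,2\}$ and \eqref{beta} are
\cite[(5), (6)]{WXX}, and they give, together with \eqref{Ra} for $I=\{1\}$,
\begin{align*}
\dot\gamma_1&=(\lambda+\kappa_1\gamma_1)\gamma_1-l_1,\\
\dot\gamma_2&=(\lambda+\kappa\cdot\alpha+\kappa_1\gamma_1)\gamma_2+\kappa_2\alpha_2\gamma_1,\\
\dot\gamma_3&=(a+|f|^2+\kappa_1\gamma_1)\gamma_3+l_1k_1
+(g+\kappa_2\beta_2)\gamma_1+(g+\kappa\cdot\beta)\gamma_2,
\end{align*}
with initial value $(-r_1,0,r_1h_1)$. This is \cite[(40)]{WXX}. Exchanging the
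players and taking $f=0$ gives \cite[(53)]{WXX}. The one new object is the
$\G^i_t$-adapted process
\[
\theta_i=\rho_i^{\{1,2\}}-\beta_i+\rho_i^{\{i\}}.
\]

\begin{corollary}\label{Cthree}
In each of the cases (i)--(iii), the unique Nash equilibrium point is
\[
u_i=m_i^{-1}b_i(X_i+\theta_i)+n_i\qquad(i=1,2),
\]
where
\[
\begin{array}{cll}
\mathrm{(i)}&X_1=\alpha_1\tilde y+\beta_1,&X_2=\alpha_2\tilde y+\beta_2;\\[2pt]
\mathrm{(ii)}&X_1=\gamma_1y+\gamma_2\tilde y+\gamma_3,&X_2=\alpha_2\tilde y+\beta_2;\\[2pt]
\mathrm{(iii)}&X_1=\gamma_1\hat y+\gamma_2\E y+\gamma_3,\quad
&X_2=\tau_1\tilde y+\tau_2\E y+\tau_3.
\end{array}
\]
\end{corollary}

\emph{Proof.} The triple $(\Pi^{\{1,2\}}y,\Pi^{\{1\}}y,\Pi^{\{2\}}y)$ equals
$(\tilde y,0,0)$ in case (i), $(\tilde y,y-\tilde y,0)$ in case (ii), and $(\E
y,\hat y-\E y,\tilde y-\E y)$ in case (iii). Substitute in \eqref{main}.
\hfill$\Box$

\begin{remark}\label{Rprinted}
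\rm The formulas (13), (32) and (42) of \cite{WXX} are those of Corollary
\ref{Cthree} with $\theta_i$ deleted. They are therefore valid exactly when
$b_1\theta_1=b_2\theta_2=0$. In that event, substituting the controls in
\eqref{state} and applying $P_1$, $P_2$ or $\E$ gives linear equations for $y$
and its filters, whose standard solution formulas are (31), (41), (49), (51) and
(54) of \cite{WXX}.

This event is exceptional. Suppose that $f=0$, as is always so in case (iii),
and that $b_1b_2\ne0$ almost everywhere. Taking expectations in \eqref{rho}
gives $\E\rho^I=\epsilon^I\beta$. As $\rho^I$ lies in the range of $\Pi^I$, we
have $\theta_1=\theta_2=0$ if and only if $\rho_i^I$ is deterministic whenever
$i\in I$. The martingale integrand of $\rho_i^I$ is $-\alpha_i^I\eta^I$, and
$\alpha_i^I<0$ on $(0,T]$ because $l_i>0$. So the condition is that $\eta^I=0$,
or equivalently that $\Pi^I\xi$ is constant, for all nonempty $I$. Under these
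assumptions, the printed formulas thus hold if and only if $\E(\xi|\G^1_T)$ and
$\E(\xi|\G^2_T)$ are both constant.
\end{remark}

\subsection{An explicit example}\label{Sex}

The following example can be checked from Proposition \ref{Pfoc} alone. Take
\[
a=c=f_i=k_i=n_i=h_i=0,\qquad b_i=l_i=m_i=1,\qquad\xi=w_2(T),
\]
with any $r_1,r_2\ge0$. All hypotheses of \cite[Theorems 3.1--3.3]{WXX} hold.
Let $\nu=\sqrt2$ in cases (i) and (ii), and $\nu=1$ in case (iii). Put
\[
y(t)=\int_0^t\frac{\cosh\nu(t-s)}{\cosh\nu(T-s)}\,dw_2(s),\qquad
x_1(t)=x_2(t)=-\int_0^t\frac{\sinh\nu(t-s)}{\nu\cosh\nu(T-s)}\,dw_2(s).
\]
Then $y(T)=\xi$, $y(0)=x_i(0)=0$ and $P_1x_1+P_2x_2=\nu^2x_2$. Moreover,
\[
dx_i=-y\,dt,\qquad-dy=\nu^2x_2\,dt-\frac{dw_2}{\cosh\nu(T-t)}.
\]
So \eqref{F} holds, and the equilibrium control of player 2 is $u_2=x_2$.

In the formulas of \cite{WXX}, on the other hand, $\beta_i$, $\tau_3$ and $\E y$
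vanish. By \cite[(31), (54)]{WXX}, the control of player 2 would be $q(t)w_2(t)$
for a deterministic $q$, in each of the three cases. The kernel of $x_2(t)$ is
not constant in $s$, so the It\^o isometry gives
$\E|u_2(t)-q(t)w_2(t)|^2>0$ for every $t>0$. Hence $\theta_2$ cannot be omitted
in any of the three theorems.

\section{Concluding remarks}\label{Scon}

Under (A), with bounded deterministic coefficients, the game with asymmetric
information reduces to four systems with complete information, and one
substitution solves each of them. This explains the gains found in \cite{WXX}.
The part of the state known to both players is fed back with the two-player gain
$\alpha_i$. The part known to one player only is fed back with that player's
one-player gain, $\gamma_1$ or $\tau_1$.

The decomposition rests on \eqref{comm}, and so on deterministic coefficients
and on $D_1f=D_2f=f$. We make no claim for random coefficients, or for a
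generator containing $z_j$ when $w_j$ is hidden from a player. The feedback
theorems of \cite{WXX} exclude these situations as well.

\begin{thebibliography}{99}

\bibitem{LL} A. Lamperski and L. Lessard, Optimal decentralized state-feedback
control with sparsity and delays, arXiv:1306.0036.

\bibitem{LYY} J. Li, Z. Yu and W. Yue, Indefinite linear-quadratic optimal
control problems of backward stochastic differential equations with partial
information, arXiv:2507.14992.

\bibitem{LZ} A. E. B. Lim and X. Y. Zhou, Linear-quadratic control of backward
stochastic differential equations, \emph{SIAM J. Control Optim.} 40 (2001),
450--474.

\bibitem{PP} E. Pardoux and S. Peng, Adapted solution of a backward stochastic
differential equation, \emph{Systems Control Lett.} 14 (1990), 55--61.

\bibitem{WWY} G. Wang, W. Wang and Z. Yan, Linear quadratic control of backward
stochastic differential equation with partial information, arXiv:2012.08032.

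\bibitem{WXX} G. Wang, H. Xiao and J. Xiong, A kind of linear quadratic non-zero
sum differential game of backward stochastic differential equation with
asymmetric information, arXiv:1407.0430.

\bibitem{WY10} G. Wang and Z. Yu, A Pontryagin's maximum principle for non-zero
sum differential games of BSDEs with applications, \emph{IEEE Trans. Automat.
Control} 55 (2010), 1742--1747.

\bibitem{WY12} G. Wang and Z. Yu, A partial information non-zero sum
differential game of backward stochastic differential equations with
applications, \emph{Automatica} 48 (2012), 342--352.

\bibitem{Wu} S. Wu, Linear-quadratic non-zero sum backward stochastic
differential game with overlapping information, \emph{IEEE Trans. Automat.
Control} 68 (2023).

\bibitem{Yong} J. Yong, Linear-quadratic optimal control problems for mean-field
stochastic differential equations, \emph{SIAM J. Control Optim.} 51 (2013),
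2809--2838.

\bibitem{YJ} Z. Yu and S. Ji, Linear-quadratic nonzero-sum differential game of
backward stochastic differential equations, \emph{Proc. 27th Chinese Control
Conference} (2008), 562--566.

\bibitem{ZS} Y. Zheng and J. Shi, A Stackelberg game of backward stochastic
differential equations with applications, arXiv:1904.08115.

\end{thebibliography}

\end{document}
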